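\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rev}{\mathcal{R}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\opt}{\mathrm{OPT}}

\title{Bayesian Sequential Auctions, One Bid at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When auctions are held one after another, a change in an early bid can change
every later price. Syrgkanis and Tardos (2012) nevertheless bounded the
Bayes-Nash price of anarchy of sequential first price auctions: by
$2\frac{e}{e-1}\approx 3.164$ in matching markets with independent types, and by
$1+\frac{e}{e-1}\approx 2.582$ in matroid cut auctions and single-value matching
markets with correlated types. We give a short, self-contained proof of all
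three bounds. In matching markets we compare one player with one item at one
bid, and sum the resulting inequalities over a matching. Nobody samples the
types of the other players or aims at an optimal allocation. In the other two
settings we assume, as the original proof does, that losing bids are hidden and
do not affect who wins, and we treat winners and losers with a single deviation.
The three constants improve to about $3.146$, $1.582$ and $2.313$. The first two
are tight over mixed Bayes-Nash equilibria; the example for the first uses
threats that are not credible.
\end{abstract}

\section{Introduction}

Goods are often sold in a series of separate first price auctions. The rules are
easy to state, but the equilibria are hard to compute, since each round tells
the bidders something about their opponents. A welfare guarantee therefore has
to come from the fact that no player gains by deviating. The difficulty is to
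find deviations whose payoff can be evaluated. Once the others notice that play
has left the equilibrium path, we know nothing about their bids.

Syrgkanis and Tardos \cite{ST12} found such deviations in two environments. In a
matching market their player samples a whole valuation profile, computes an
optimal matching against the sampled opponents, and aims at the item that this
matching gives him. He \emph{bluffs}, by imitating his own sampled type until
that item arrives, and then submits a random bid. The analysis exchanges real
and sampled types, term by term, to recover the optimal welfare and the revenue.
In a matroid auction their deviation can be evaluated only for players who lose
in equilibrium. Winners are handled separately, and a perfect matching lemma
from \cite{PST12} relates the losers to the prices.

The aim of this paper is to remove most of these steps. In a matching market the
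player does not need to know which item to aim at. The equilibrium condition
holds for \emph{every} item, and for player $i$ and item $j$ it gives
\[
\Bigl(1-\frac1e\Bigr)v_{ij}\;\le\;
\bigl(\text{utility of type }v_i+\text{average payment of }i\bigr)
+\bigl(\text{average price of }j\bigr).
\]
The right side is a term for the player plus a term for the item, so it can be
summed over any matching. The optimum is needed only in that last step. This
removes the sampled opponents, the random target and the exchanges of variables.
We keep the bluff of \cite{ST12}, and we keep one standard integral, which takes
the place of the random bid.

In a matroid auction we let the player follow his equilibrium strategy with each
bid moved into an interval $[t,v_i]$. Nobody can notice this until he wins or
reaches the round that he would have won. Winners then need no separate
treatment, and the additive $1$ in the bound $1+\frac e{e-1}$ disappears. All
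that we need from the matroid is that rank drops along a decreasing chain of
flats.

\subsection{Our Results}

All of our upper bounds hold for every mixed Bayes-Nash equilibrium, and hence
for perfect Bayesian and sequential equilibria.

Section~\ref{sec:matching} treats unit-demand players with independent types. We
prove the bound $2\frac e{e-1}$ of \cite[Theorem 3.1]{ST12} for any information
structure, with items sold singly or in groups. Another choice of one parameter
gives $\rho\approx3.146$, the root greater than $1$ of $\rho-\ln\rho=2$.
Appendix A, which none of the upper bounds use, shows that $\rho$ is the exact
price of anarchy over mixed Bayes-Nash equilibria. We do not claim that it is
tight for the refinements.

Section~\ref{sec:matroid} treats players with one value each, arbitrarily
correlated. As in \cite[Section 4]{ST12}, losing bids are not revealed and do not
affect who wins. For the matroid cut auction we prove a tight bound of
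$\frac e{e-1}\approx1.582$, and for single-value matching markets a bound of
$2/(1-e^{-2})\approx2.313$. These imply the bounds of $1+\frac e{e-1}$ in
\cite[Theorems 4.2 and 4.3]{ST12}.

\subsection{Related Work}

Paes Leme, Syrgkanis and Tardos \cite{PST12} studied both environments under
full information. For matching markets they proved bounds of $2$ for pure and
$4$ for mixed equilibria, using a deviation that stays on the equilibrium path
until one item arrives. Feldman, Lucier and Syrgkanis \cite{FLS13} showed that no
constant bound survives when additive and unit-demand players are mixed.

The simplest earlier proof of the bound $2\frac e{e-1}$ that we know is by
smoothness \cite{ST13}; see \cite{RST17} for a survey of that framework. It
combines three results: smoothness of the first price auction, a sequential
composition theorem, and an extension theorem for incomplete information. It
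covers many other mechanisms, but the sampled opponents and the exchange of
variables are still there, inside the extension theorem. The preprint of Nguyen
\cite[Theorem 10]{Ng17} states a bound of $2$ for the narrower class of perfect
Bayesian equilibria, using the dual of a configuration linear program. By
Appendix A, that bound cannot extend to all Bayes-Nash equilibria.

Several of our ingredients come from other work. Lemma~\ref{lem:cover} is a form
of the value covering lemma of Hartline, Hoy and Taggart \cite{HHT14}, and its
integral is the one behind the random bid of \cite{ST12,ST13}. Comparing
thresholds with revenue, as we do in Section~\ref{sec:matroid}, also follows
\cite{HHT14}. Feldman, Fu, Gravin and Lucier \cite{FFGL13} argue directly from the
distribution of equilibrium prices in simultaneous auctions. Our sum over a
matching is weak duality, which is used to bound the price of anarchy in
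\cite{KM15,Ng17}. Finally, Devanur, Morgenstern and Syrgkanis \cite{DMS13} analyze
draft auctions by raising every equilibrium bid to a fixed floor. Our deviation
in Section~\ref{sec:matroid} is theirs with a ceiling added, so that it never
loses money.

\section{An Illustrative Example and Preliminaries}
\label{sec:prel}

The one calculation that we need can be seen in a single-item example of
Syrgkanis \cite{Syr14}. Player $a$ has value $1$ and wins ties. Players $b$ and
$c$ have the same random value $Y$, where
\[
\Pr[Y\le t]=\frac{1/e}{1-t}\qquad\text{for }0\le t\le 1-1/e.
\]
Let $a$ bid $0$ and let the others bid $Y$. Neither $b$ nor $c$ can win for less
than $Y$. Every bid in $[0,1-1/e]$ earns $a$ exactly $1/e$, and higher bids earn
less. So this is an equilibrium. Its welfare is
$\Pr[Y=0]+\E[Y]=1/e+(1-2/e)=1-1/e$, while the optimum is $1$.

The price in this example is as low as it can be, given that no bid earns $a$
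more than $1/e$. The following lemma says this in general. Throughout the paper
\[
\mu>0\quad\text{is a parameter and}\quad\lambda=1-e^{-\mu}.
\]

\begin{lemma}\label{lem:cover}
Let $v,a\ge0$ and let $X$ be a random variable in $[0,\infty]$. If
$(v-t)\Pr[X<t]\le a$ for all $t\in[0,v]$, then $\E[(\lambda v-X)^+]\le\mu a$.
\end{lemma}
\begin{proof}
The case $v=0$ is trivial. Otherwise
\[
\E[(\lambda v-X)^+]=\int_0^{\lambda v}\Pr[X<t]\,dt
\le\int_0^{\lambda v}\frac{a}{v-t}\,dt=\mu a.\qedhere
\]
\end{proof}

\subsection{Sequential Games of Incomplete Information}

A profile of types $v=(v_i)$ is drawn from a known prior, and player $i$ learns
$v_i$. Finitely many rounds of sealed-bid auctions follow. Bids are nonnegative,
and in each auction a highest bidder wins and pays his bid. What the players
observe between rounds depends only on past bids, past outcomes and chance. A
strategy assigns to each type a possibly random plan, which specifies bids for
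every sequence of observations. Utility is value minus payment.

A strategy profile is a \emph{Bayes-Nash equilibrium} if no type of any player
can raise his expected utility by changing his plan. We use no other property of
equilibrium, so beliefs off the equilibrium path play no role.

\subsection{Efficiency of Equilibria}

Fix an equilibrium. The price $p_j$ in auction $j$ and the total payment $P_i$ of
player $i$ are random variables, determined by the types and by all random
choices. Let $u_i(v_i)$ be the expected utility of player $i$ given his type. It
is nonnegative, since he can always bid zero. The expected total utility, revenue
and welfare are
\[
U=\sum_i\E[u_i(v_i)],\qquad
\rev=\sum_i\E[P_i]=\sum_j\E[p_j],\qquad \SW=U+\rev.
\]
In particular $\rev\le\SW$. Let $\opt$ be the expected value of an optimal
allocation, assumed finite. The \emph{Bayes-Nash price of anarchy} is the
supremum of $\opt/\SW$ over equilibria.

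\section{Sequential Auctions for Matching Markets}
\label{sec:matching}

In a matching market player $i$ has a value $v_{ij}\ge0$ for each item $j$, and
values a set $S$ at $\max_{j\in S}v_{ij}$. The vectors $v_i$ are drawn
independently from distributions $\mathcal F_i$; the coordinates of one vector
may be correlated. Each round sells one or more items by separate first price
auctions. The tie-breaking rule and the information released between rounds are
arbitrary.

\subsection{Bayes-Nash Price of Anarchy}

\begin{theorem}\label{thm:matching}
With unit-demand players and independent types, the Bayes-Nash price of anarchy
of the sequential first price auction is at most $2\frac e{e-1}$. In fact it is
at most $\rho\approx3.146$, the root greater than $1$ of $\rho-\ln\rho=2$.
\end{theorem}
\begin{proof}
Fix a player $i$, a type $v_i$, an item $j$ and a bid $t\in[0,v_{ij}]$. Let $i$
bluff: he draws $w_i\sim\mathcal F_i$ and plays as type $w_i$ until the round of
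$j$. He then bids $t$ on $j$ and zero on all other remaining items.

Compare this with the equilibrium run on $(w_i,v_{-i})$, using the same random
choices. The runs agree before the round of $j$, so the other players bid the
same in that round. Hence $i$ wins $j$ whenever the equilibrium run has $p_j<t$,
and he spends at most that run's $P_i$ on other items. By independence,
$(w_i,v_{-i})$ is distributed according to the prior, whatever $v_i$ is. The
deviation is not profitable, so
\[
u_i(v_i)\ge(v_{ij}-t)\Pr[p_j<t]-\E[P_i],
\]
where the probability and the expectation are \emph{not} conditioned on $v_i$.
This holds for every $t\in[0,v_{ij}]$, so Lemma~\ref{lem:cover} gives
\begin{equation}\label{eq:edge}
\lambda v_{ij}\le\mu\bigl(u_i(v_i)+\E[P_i]\bigr)+\E[p_j].
\end{equation}
For each profile $v$, sum \eqref{eq:edge} over an optimal matching. Every player
and every item occurs at most once, and all terms are nonnegative. Taking the
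expectation over $v$ yields
\[
\lambda\,\opt\le\mu(U+\rev)+\rev\le(1+\mu)\,\SW.
\]
The ratio $(1+\mu)/\lambda$ equals $2\frac e{e-1}$ at $\mu=1$, and
$(\rho-1)/(1-1/\rho)=\rho$ at $\mu=\ln\rho$.
\end{proof}

To derive \eqref{eq:edge} we used only that values are nonnegative and that a set
containing $j$ is worth at least $v_{ij}$. So the extension in \cite{ST12} to
approximately unit-demand players has the same proof.

\begin{corollary}
Suppose that valuations are independent, nonnegative and monotone, and that for
every profile some matching achieves a $1/\gamma$ fraction of the optimal
welfare. Then the Bayes-Nash price of anarchy is at most $\gamma\rho$.
\end{corollary}

A more elaborate argument could not give a better constant in
Theorem~\ref{thm:matching}. We prove the following in Appendix A.

\begin{theorem}\label{thm:tight}
There are full information matching markets, with items sold one at a time and
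all bids made public, that have mixed Nash equilibria with $\opt/\SW$ arbitrarily
close to $\rho$. (These equilibria are not subgame perfect.)
\end{theorem}

\section{Matroid Auctions}
\label{sec:matroid}

Now each player $i\in N$ has a single value $v_i\ge0$ for being served, and the
values may be arbitrarily correlated. The sets that can be served are the
independent sets of a matroid of rank $r$ on $N$. Recall that a \emph{flat} is a
set that contains every element it spans. An intersection of flats is a flat, and
a flat strictly inside another has smaller rank. A \emph{cut} is the complement
of a flat other than $N$. This includes all cocircuits, that is, all minimal sets
meeting every base, and all nonempty edge cuts of a graph.\footnote{The cut
auction of \cite{PST12} uses cocircuits. The description in \cite{ST12} speaks of
sets meeting every base and leaves minimality implicit. It cannot simply be
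dropped: if $a,a'$ are parallel and $b$ is a coloop, then auctions on $\{a,b\}$
and $\{b\}$ can fill a base without ever admitting $a'$, however large his
value.}

In round $k$ of the \emph{cut auction}, the auctioneer chooses a cut $C_k$ that
contains no earlier winner, and holds a first price auction among its members.
The choice may depend on earlier winners and prices. Each winner lies outside a
flat containing the earlier ones, so the auction ends after $r$ rounds with a
base.

Throughout this section we make two assumptions. The first is stated in
\cite{ST12}, and the second is implicit in the proof there.
\begin{enumerate}
\item[(i)] After a round the players learn the winner, and possibly the price,
but nothing else.
\item[(ii)] Replacing a player's losing bid by another losing bid does not change
the winner. This holds whenever ties are broken by a priority order, fixed or
random.
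\end{enumerate}

\subsection{Inefficiency with Correlated Values}

A single-item auction is the cut auction of a uniform matroid of rank one. The
example of Section~\ref{sec:prel} therefore shows that the price of anarchy can
be as large as $\frac e{e-1}$. We show next that no matroid is worse.

\subsection{Bayes-Nash Price of Anarchy}

In a run of the equilibrium, define the \emph{threshold} $\tau_i$ as the lowest
price among the rounds to which $i$ is admitted, up to and including his first
win if he has one. If he is never admitted, put $\tau_i=\infty$. The first lemma
does not use the matroid.

\begin{lemma}\label{lem:clamp}
Suppose that each round is one first price auction, that admission to a round is
determined by earlier winners and prices, and that player $i$ has value $v_i$ for
winning at least once. Assume (i) and (ii), and let $O$ be the random set of
players served in an optimal allocation. Then
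\[
\lambda\,\opt\le\mu\,U+\E\Bigl[\sum_{i\in O}\tau_i\Bigr].
\]
\end{lemma}
\begin{proof}
Fix $i$, $v_i$ and $t\in[0,v_i]$. Let $i$ follow his equilibrium plan, but replace
each bid by the nearest point of $[t,v_i]$, and bid zero once he has won. His
utility is then never negative.

Compare this with the equilibrium run on the same types and random choices.
Suppose that $\tau_i<t$, and let $k$ be a round attaining $\tau_i$. In equilibrium
$i$ wins no round before $k$. By (i) and (ii), the two runs have the same
announcements as long as he keeps losing. If he now wins before round $k$, then
his bid was raised, so he pays $t$. Otherwise he reaches round $k$, where all
equilibrium bids, his own included, are below $t$. Again he wins and pays $t$.
Hence
\[
u_i(v_i)\ge(v_i-t)\Pr[\tau_i<t\mid v_i].
\]
By Lemma~\ref{lem:cover}, $\E[(\lambda v_i-\tau_i)^+\mid v_i]\le\mu\,u_i(v_i)$. Now
take expectations in the inequality
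$\sum_{i\in O}(\lambda v_i-\tau_i)\le\sum_{i\in N}(\lambda v_i-\tau_i)^+$.
\end{proof}

The second lemma does not use the equilibrium. It could be deduced from the
participation graph lemma of \cite{PST12}, but a direct count avoids that graph.

\begin{lemma}\label{lem:rank}
In every run of the cut auction, every base $B$ satisfies
$\sum_{i\in B}\tau_i\le\sum_{k=1}^r p_k$.
\end{lemma}
\begin{proof}
Take the $\ell$ cheapest rounds. Starting from $N$, delete their cuts one at a
time, latest round first. Each step leaves a flat. Each step also removes the
winner of its round, who belongs to no later cut, and so lowers the rank. The
final flat has rank at most $r-\ell$, so at least $\ell$ members of $B$ lie in the
deleted cuts. Since nobody is admitted after winning, the $\ell$-th smallest
threshold in $B$ is at most the $\ell$-th smallest price. Sum over
$\ell=1,\dots,r$.
\end{proof}

\begin{theorem}\label{thm:matroid}
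Under (i) and (ii), with arbitrarily correlated values, the Bayes-Nash price of
anarchy of the sequential first price cut auction is at most $\frac e{e-1}$.
\end{theorem}
\begin{proof}
We may take $O$ to be a base. With $\mu=1$, Lemmas~\ref{lem:clamp}
and~\ref{lem:rank} give $(1-\frac1e)\opt\le U+\rev=\SW$.
\end{proof}

\subsection{Single Value Matching Markets}

In a single-value matching market the items are sold one at a time. Player $i$
takes part in the auctions for a publicly known set $S_i$ of items, and has value
$v_i$ for winning at least one of them. Lemma~\ref{lem:clamp} applies as it
stands, so we only have to bound the thresholds.

\begin{theorem}\label{thm:single}
Under (i) and (ii), with arbitrarily correlated values, the Bayes-Nash price of
anarchy of the sequential first price item auction in a single-value matching
market is at most $2/(1-e^{-2})\approx2.313$.
\end{theorem}
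\begin{proof}
Suppose that the optimal matching gives item $j\in S_i$ to player $i$. If $i$ wins
an item before $j$ is sold, then $\tau_i\le P_i$. Otherwise $\tau_i\le p_j$. Hence
$\sum_{i\in O}\tau_i\le\sum_iP_i+\sum_jp_j$. Lemma~\ref{lem:clamp} with $\mu=2$
gives $(1-e^{-2})\opt\le2U+2\rev=2\,\SW$.
\end{proof}

\section*{Appendix A: Proof of Theorem \ref{thm:tight}}

We build a market in which \eqref{eq:edge} is nearly tight. A typical player first
pays $s$ for a worthless item. He then passes up an item worth $xs$ to him,
because bidding on it would cost him a later prize worth $s$. His payment keeps
some other player's item expensive.

\paragraph{Prices.}
Fix $1<x<\rho$. The distribution function $1/(x-t)$ on $[0,x-1]$ has mean
$x-1-\ln x<1$. Rounding up to a fine grid gives a random variable $Z$, with values
$0<z_1<\dots<z_d$ of positive probabilities $\pi_1,\dots,\pi_d$, such that
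$\E[Z]<1$ and
\begin{equation}\label{eq:Z}
(x-t)^+\Pr[Z\le t]\le1\qquad\text{for all }t\ge0.
\end{equation}
Choose $\epsilon>0$ so that $\theta=(1+\epsilon)\E[Z]<1$.

\paragraph{The market.}
The players form groups, arranged in a complete $d$-ary tree of depth $L$. The
root group has $n$ players of \emph{scale} $1$. If a group has $g$ players of scale
$s$, its $k$-th child has $\lceil(1+\epsilon)\pi_kg\rceil$ players of scale $sz_k$.

A player of scale $s$ has up to three items associated with him: a \emph{fee item}
worth $0$ to him (except at the root), a \emph{target} worth $xs$ (except at the
leaves), and a \emph{prize} worth $s$. He wins ties on these items, and all other
items are worth $0$ to him. We go through the groups in order of depth, selling
first the fee items of a group and then its targets. All prizes are sold at the
end.

\paragraph{The strategies.}
All bids are zero, with three exceptions.
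\begin{enumerate}
\item A target of a group of scale $s$ is \emph{guarded} if, when it is sold, every
child of the group still has a player who has bought nothing. In that case the
first such player of the $k$-th child bids $sz_k$ with probability
$\Pr[Z=z_k\mid Z\le z_k]$, and zero otherwise, using a fresh coin. The highest of
these bids is distributed as $sZ$.
\item A player who has bought nothing when his fee item is sold bids his scale on
it.
\item Call a bid \emph{forbidden} if it has probability zero under the rules above.
After a forbidden bid, everybody instead bids a fixed amount, larger than all
values, on every remaining item.
\end{enumerate}

\paragraph{Equilibrium.}
Consider a player of scale $s$ who makes no forbidden bid. He pays exactly $s$ in
total (zero at the root), and does so before any item of value to him is sold. He
gets his prize for free. He gets his target, also for free, exactly when it is
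unguarded, and this event depends only on the coins of the children of his group.
So all plans without forbidden bids give him the same expected utility.

Now consider his first forbidden bid, after which he can gain nothing from later
items. If the item is worthless to him, he gains at most zero from this point on.
Conforming gains at least zero, since the prize covers any payment still due. If
the item is his prize or his unguarded target, conforming gets it for free with no
further payment. If it is his guarded target, a bid of $st$ gains at most
$s(x-t)^+\Pr[Z\le t]\le s$ by \eqref{eq:Z}, while conforming gains the prize, worth
$s$. Thus no deviation is profitable.

\paragraph{Welfare.}
Fix $L$ and let $n\to\infty$, so that every group grows. Among $g$ independent
copies of $Z$, the value $z_k$ occurs fewer than $(1+\epsilon)\pi_kg$ times with
probability tending to $1$. The number of groups is fixed, so with probability
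tending to $1$ every target is guarded. In that case the value each player
receives equals his scale, and in any case it is at most $x$ times his scale. The
scales at depth $\ell$ sum to $(\theta^\ell+o(1))n$. Since it is feasible to give
every target to its player,
\[
\SW=(1+o(1))\,n\sum_{\ell=0}^{L}\theta^\ell,
\qquad
\opt\ge(1-o(1))\,xn\sum_{\ell=0}^{L-1}\theta^\ell.
\]
As $\theta<1$, the ratio of the two sums tends to $1$ as $L\to\infty$. Letting
$x\to\rho$ completes the proof. \qed

\end{document}
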